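\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Uniform and Monotone Line Sum Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em line sum counting} an $m\times n$ $(0,1)$-matrix is weighted by a product of given
nonnegative functions of its row and column sums, and the total weight is sought. We treat the
{\em uniform} problem, with one row function and one column function, and the {\em monotone}
problem, where only matrices with nonincreasing line sums are counted. For both we give a
randomized algorithm that counts and samples with error $\eps$ in time $N^{O(\log N)}$, where
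$N=(m+n)/\eps$, up to a polynomial factor in the length of the weights. The same holds for graphs
weighted by their degrees. For the monotone problem the order of the exponent is optimal under
the randomized exponential time hypothesis: even approximation within a factor
$2^{(m+n)^{1.99}}$ takes time $(m+n)^{\Omega(\log(m+n))}$.

\vskip.2cm
\noindent{\bf Keywords:} row sum, column sum, degree sequence, approximate counting,
exponential random graph, exponential time hypothesis

\vskip.2cm
\noindent{\bf MSC:} 05A, 05C, 60C, 68Q, 68R, 68W
\end{abstract}

\section{Introduction}

Write $[n]=\{1,\dots,n\}$, and denote the row and column sums of an $m\times n$ matrix $A$ by
$r_i(A)$ and $c_j(A)$. As in \cite{KO}, the matrix is {\em monotone} if $r_1\ge\dots\ge r_m$ and
$c_1\ge\dots\ge c_n$. Our subject is the counting counterpart of line sum optimization.

\vskip.2cm\noindent{\bf Line Sum Counting.} The input consists of tables of functions
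$f_i:\{0,\dots,n\}\to\Q_{\ge0}$ for $i\in[m]$ and $g_j:\{0,\dots,m\}\to\Q_{\ge0}$ for $j\in[n]$.
Determine
$$Z=\sum_{A\in\{0,1\}^{m\times n}}w(A),\qquad\text{where}\qquad
w(A)=\prod_{i=1}^m f_i(r_i(A))\prod_{j=1}^n g_j(c_j(A)).$$
In the {\em uniform} problem $f_1=\dots=f_m$ and $g_1=\dots=g_n$. In the {\em monotone} problem
the functions are arbitrary and the sum is over monotone matrices.

\vskip.2cm
For example, let $m=n=3$ and let every function be the indicator of $\{1,2\}$. The monotone
matrices of weight one have $r=c$ equal to $(1,1,1)$, $(2,1,1)$, $(2,2,1)$ or $(2,2,2)$. The
monotone problem has $Z=6+5+5+6=22$, and the uniform one has $Z=6+45+45+6=102$.

Kouteck\'y and Onn \cite{KO} solved uniform and monotone line sum optimization in polynomial
time. Onn \cite{Onn} recently proved that the unrestricted optimization problem is NP-hard. His
costs are polynomially bounded, so by exponentiating them one sees that unrestricted counting is
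NP-hard to approximate. In the two restricted cases the algorithm of \cite{KO}, run with products
in place of sums, finds a matrix of largest weight, and so determines $Z$ within a factor
$2^{mn}$. We ask what it takes to do better.

A {\em quasipolynomial scheme} is a randomized algorithm which, given also $0<\eps<1$, returns
with probability at least $3/4$ a number $\hat Z$ with $|\hat Z-Z|\le\eps Z$. If $Z>0$ it also
returns a sample whose law is within total variation distance $\eps$ of $w/Z$. Its running time
is $N^{O(\log N)}$ times a polynomial in the input length, where $N=(m+n)/\eps$.

\begin{theorem}\label{uniform}
Uniform line sum counting has a quasipolynomial scheme.
\end{theorem}

\begin{theorem}\label{monotone}
Monotone line sum counting has a quasipolynomial scheme.
\end{theorem}

In {\em degree sequence counting} a simple graph on $[n]$ with degrees $d_1,\dots,d_n$ has weight
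$\prod_if_i(d_i)$, and $N=n/\eps$. The problem is uniform if all $f_i$ agree, and monotone if
only graphs with $d_1\ge\dots\ge d_n$ are counted. Uniform optimization over graphs was solved in
\cite{DLMO}.

\begin{theorem}\label{graphs}
Uniform and monotone degree sequence counting have quasipolynomial schemes.
\end{theorem}

In all three theorems the number of ones, or of edges, may be prescribed as well. Our last
result shows that for the monotone problems the running time has the right form. It also shows
that the exponent in the factor $2^{mn}$ is nearly the best achievable in polynomial time.

\begin{theorem}\label{lower}
Assume the randomized exponential time hypothesis. For every $0<\eps<1$ there is $c>0$ such that
no randomized algorithm approximates monotone line sum counting within a factor $2^{N^{2-\eps}}$
in time $O(N^{c\log N})$, where $N=m+n$. This holds even if each $g_j$ has one nonzero value,
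each $f_i$ has at most two, and all values have $N^{O(1)}$ bits. The same time bound holds for
monotone degree sequence counting on $N$ vertices.
\end{theorem}

Earlier algorithms treat one prescribed tuple of line sums or degrees. Exact counting is then
\#P-complete, see \cite{LM}, but there is a fully polynomial randomized approximation scheme for
matrices \cite{JSV,BBV}. One for graphs follows by Tutte's reduction from the scheme for perfect
matchings in the recent preprint \cite{OAI}. Our sums range over exponentially many tuples, with
weights that need not be concave or positive, and applying these schemes to each tuple takes
exponential time. We know of no earlier subexponential method. By Theorem \ref{lower} the sum is
strictly harder than approximating any one term or finding a heaviest matrix. The uniform case of
Theorem \ref{graphs} covers the exponential random graph models whose energy is a sum of one
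function of the degrees, such as the two-star model \cite{PN}, at every temperature. At low
temperature local Markov chains for such models can take exponential time \cite{BBS}. We do not
prove a lower bound for the uniform problems, and whether they can be approximated in polynomial
time remains open.

The algorithm sweeps through the sorted lines, as the dynamic program of \cite{KO} does.
For optimization a few partial sums describe the past. We show that for counting, $O(\log N)$
moments of $O(\log N)$ bits each are enough. The lower bound makes use of as many bits. The
constants in the algorithm are large, and we have not tried to reduce them.

Several techniques are borrowed. Truncating the logarithm of a zero-free polynomial is Barvinok's
method \cite{Bar2}, covers by matching moments appear in \cite{DP}, and saddle point enumeration
of dense matrices appears in \cite{CGM}. Lemma \ref{conc} adapts the sector stability argument of
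\cite{ASSV}. Keeping a random sample at each node of a dynamic program is an idea used in
\cite{ACJR}. Hardness from moment equations is studied in \cite{GGG}, and routing a sparse formula
through a small graph is in the spirit of \cite{Marx}.

\section{Proof of the upper bounds}

We work with graphs on $[n]$, and encode matrices as split graphs in \S\ref{alg}. Let
$N\ge n/\eps$ be an integer exceeding a large absolute constant. Put $\delta=10^{-16}$. A small
absolute constant $\gamma\le1/10$ will be fixed in Lemma \ref{dense}. After that we choose an
integer $L=\Theta(\log N)$ so that $2^L\ge N^{20}$ and Lemma \ref{conc} holds, and we put
$\eta=16^{-L}$. Terms $o(1)$ tend to zero uniformly as $N\to\infty$. We write $\|z\|=\max|z_i|$,
$(x)_s=x(x-1)\cdots(x-s+1)$, and $|u|=\sum u_i$, $u!=\prod u_i!$ for nonnegative integer vectors $u$.

We use twice the following consequence of the Gauss--Lucas theorem.
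\begin{itemize}
\item[$(*)$] If all zeros of a polynomial have negative real part, then none of its coefficients
up to the leading one vanishes.
\end{itemize}

\subsection{Tame blocks}

For $\alpha\in\{0,\dots,q\}^p$ and $\beta\in\{0,\dots,p\}^q$, with $p,q\le N$, let
$M(\alpha,\beta)$ be the number of $p\times q$ $(0,1)$-matrices with row sums $\alpha$ and column
sums $\beta$. A pair with $|\alpha|=|\beta|=T$, or a matrix with these line sums, is
\begin{itemize}
\item {\em thin} if $\|\alpha\|\le L$ or $\|\beta\|\le L$;
\item {\em sparse} if $\|\alpha\|\,\|\beta\|\le10^{-6}T$;
\item {\em dense} if $p\le\gamma q$, $\max\alpha_i-\min\alpha_i\le\gamma q$, and
$\delta p\le\beta_j\le(1-\delta)p$ for all $j$.
\end{itemize}
It is {\em tame} if it or its transpose is of one of these kinds.

Integer vectors $\alpha,\alpha'$ are {\em similar} if they have the same length, sum, minimum and
maximum, and every real polynomial $Q$ of degree at most $L$ satisfies
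$$\Big|\sum_iQ(\alpha'_i)-\sum_iQ(\alpha_i)\Big|\le\eta\max_{x\in\mathcal I}|Q(x)|,$$
where $\mathcal I$ is the set of integers from the minimum to the maximum. By duality there is
then a real vector $\nu$ indexed by $\mathcal I$ such that, for all real or complex $Q$ of degree
at most $L$,
\begin{equation}\label{nu}
\sum_iQ(\alpha'_i)=\sum_iQ(\alpha_i)+\sum_{x\in\mathcal I}\nu_xQ(x),\qquad\sum_x|\nu_x|\le\eta.
\end{equation}
Replacing $\alpha$ or $\beta$ by a similar vector preserves each of the three kinds.

\begin{lemma}\label{sparse}
If $(\alpha,\beta)$ is sparse and not thin, and $\alpha'$ is similar to $\alpha$, then
$\alpha'!\,M(\alpha',\beta)=(1+o(1))\,\alpha!\,M(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Here $L<T\le N^2$. For nonnegative integer vectors $u,v$ of any lengths define the polynomial
$$\Xi_{u,v}(z)=u!\,v!\,[x^uy^v]\ e^{\sum x_i+\sum y_j}\prod_{i,j}(1+zx_iy_j)e^{-zx_iy_j}.$$
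Expand $\prod(1+x_iy_j)e^{-x_iy_j}=\sum c_{gh}x^gy^h$, where $|g|=|h|$. Then
$\Xi_{u,v}(z)=\sum c_{gh}z^{|g|}\prod_i(u_i)_{g_i}\prod_j(v_j)_{h_j}$. Since $M(\alpha,\beta)$ is
the coefficient of $x^\alpha y^\beta$ in $e^{(\sum x_i)(\sum y_j)}\sum c_{gh}x^gy^h$, we get
\begin{equation}\label{gamma}
\alpha!\,\beta!\,M(\alpha,\beta)=\sum c_{gh}(T-|g|)!\prod_i(\alpha_i)_{g_i}\prod_j(\beta_j)_{h_j}
=\int_0^\infty s^Te^{-s}\,\Xi_{\alpha,\beta}(1/s)\,ds.
\end{equation}

Suppose $\|u\|\le\|\alpha\|$, $\|v\|\le\|\beta\|$, $|u|,|v|\le2T$ and $|z|\le100/T$. We claim that
$\Xi_{u,v}\neq0$, that $|\Xi_{u,v}/\Xi_{u-e_i,v}-1|\le1/2$ if $u_i>0$, and likewise for $v$.
Differentiating the generating function in $x_i$ gives
$$\Xi_{u,v}=\Xi_{u-e_i,v}+\sum_j\sum_{s\ge2}(-1)^{s-1}z^s(u_i-1)_{s-1}(v_j)_s\,\Xi_{u-se_i,v-se_j}.$$
By induction on $|u|+|v|$ the last factor has modulus at most $2^{2s-1}|\Xi_{u-e_i,v}|$. So the
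double sum is at most $|\Xi_{u-e_i,v}|\sum_{s\ge2}400^s10^{-6(s-1)}\le|\Xi_{u-e_i,v}|/2$. This
proves the claim. It follows that $4^{-T}\le|\Xi_{\alpha,\beta}|\le(9/4)^T$ and
$|\log\Xi_{u,\beta}|\le3T$. Hence
$$\log\Xi_{u,\beta}(z)=\sum_{k\ge1}\ell_k(u)\,(Tz/100)^k\qquad\text{with}\qquad|\ell_k(u)|\le3T.$$

The coefficient of $z^k$ in $\Xi_{u,\beta}$ is a symmetric polynomial in $u$ of degree at most
$k$, unchanged by appending a zero to $u$. The same is then true of $\ell_k$. So $\ell_k$ is a
polynomial of degree at most $k$ in the first $k$ power sums of $u$. We may thus regard it as a
polynomial of degree at most $k$ in the multiplicities of the values in $u$. Let $\mu,\mu'$ be the
multiplicity vectors of $\alpha,\alpha'$, and let $k\le L$. By \eqref{nu} and Newton's formula,
$$\ell_k(\mu')=\ell_k(\mu+\nu)=\sum_{g\in\N^{\mathcal I},\ |g|\le k}\ \prod_x\binom{\nu_x}{g_x}\,\Delta^g\ell_k(\mu),$$
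where $\Delta^g$ is the iterated forward difference. Appending at most $L$ values from
$\mathcal I$ to $\alpha$ keeps the sum at most $2T$, since $L<\|\beta\|$. So
$|\Delta^g\ell_k(\mu)|\le2^k\cdot3T$. The binomial series gives
$\sum_g2^{-|g|}\prod_x|\binom{\nu_x}{g_x}|\le2^\eta\le1+\eta$. Therefore
$|\ell_k(\mu')-\ell_k(\mu)|\le3T4^k\eta$. For $|z|\le50/T$ we obtain
$$|\log\Xi_{\alpha',\beta}(z)-\log\Xi_{\alpha,\beta}(z)|\le3T\Big(\eta\sum_{k\le L}2^k+2\sum_{k>L}2^{-k}\Big)=o(1).$$

So for $s\ge T/50$ the integrands in \eqref{gamma} for $\alpha$ and $\alpha'$ are positive, with
ratio $1+o(1)$. The range $[T,T+1]$ alone contributes at least
$4^{-T}T^Te^{-T-1}\ge(T/11)^T/e$. By the maximum principle the polynomial $s^T\Xi(1/s)$ has
modulus at most $(T/22)^T$ for $|s|\le T/50$. Hence that range is negligible in both integrals.
\end{proof}

For dense pairs we need a saddle point estimate whose error stays under control as the dimension
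grows.

\begin{lemma}\label{saddle}
There is $\eps_0>0$ with the following property. Let $1\le p\le\eps_0\lambda$ and
$F(w)=-\frac\lambda2\sum_{i=1}^pw_i^2+H(w)$, where $H$ is holomorphic and
$|\partial_iH|\le\eps_0\lambda$ for all $i$ on $\|w\|<4$. Then $F$ has a unique critical point
$w^*$, it satisfies $\|w^*\|\le\eps_0$, and
$$I(F):=\int_{[-1,1]^p}e^{F(w^*+x)}dx=(2\pi/\lambda)^{p/2}e^{F(w^*)+E}\qquad\text{with}\quad|E|\le p.$$
If $F$ depends holomorphically on parameters, then so does $I(F)$.
\end{lemma}

\begin{proof}
Critical points are fixed points of $\nabla H/\lambda$. This map has values in $\|w\|\le\eps_0$,
and by Cauchy's estimate it contracts $\|w\|\le1$. This gives $w^*$ and its holomorphic dependence.
After translating by $w^*$ we have a function of the same form, with
$|\partial_iH|\le2\eps_0\lambda$ on $\|w\|<3$. We integrate out one variable at a time, keeping
this bound below $4\eps_0\lambda$. All functions that occur then have unique critical points.

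Consider $f(u)=-\lambda u^2/2+h(u)$ with $|h'|\le4\eps_0\lambda$ on $|u|<3$ and critical point
$u^*$. Let $g$ be holomorphic on this disc with $|g|\le1$. On $|u|\le2$ we have
$h'',h'''=O(\eps_0\lambda)$. So for $|t|\le3/2$,
$$f(u^*+t)-f(u^*)=-\tfrac\lambda2t^2(1+O(\eps_0)),\qquad f(u^*+t)-f(u^*-t)=O(\lambda|t|^3).$$
Deform $[-1,1]$ to the broken line through $u^*-1/2$ and $u^*+1/2$. On the two outer segments
$e^{f-f(u^*)}$ is exponentially small in $\lambda$. On the middle one write
$g(u^*+t)=g(u^*)+g'(u^*)t+O(t^2)$, and pair $t$ with $-t$ in the linear term. This yields, with
absolute implied constants,
\begin{equation}\label{oned}
\int_{-1}^1e^f=\sqrt{2\pi/\lambda}\,e^{f(u^*)}(1+O(\eps_0)),\qquad
\int_{-1}^1ge^f\Big/\int_{-1}^1e^f=g(u^*)+O(1/\lambda).
\end{equation}

Apply this to $f(u)=-\lambda u^2/2+H(u,w')$. Let $H_0(w')$ be its critical value, and define
$H_1(w')$ by $e^{H_1}=\sqrt{\lambda/2\pi}\int_{-1}^1e^f$ and $|H_1-H_0|\le1$. We have
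$\partial_iH_0=\partial_iH(u^*,w')$. By \eqref{oned} the bound on the partial derivatives grows
by a factor at most $1+O(1/\lambda)$ from $H$ to $H_1$. Over $p$ steps it at most doubles, if
$\eps_0$ is small.

For $0\le\tau\le1$ consider the critical value of
$-\frac\lambda2\sum_{i>1}w_i^2+(1-\tau)H_0+\tau H_1$. At $\tau=0$ it is the critical value of $F$.
Its derivative in $\tau$ is a value of $H_1-H_0$. So each step produces a factor
$\sqrt{2\pi/\lambda}$ and changes the critical value by at most $1$. The lemma follows after $p$ steps.
\end{proof}

\begin{lemma}\label{dense}
Let $\gamma$ be a sufficiently small constant. If $(\alpha,\beta)$ is dense and not thin, then
$M(\alpha,\beta)/\prod_j\binom p{\beta_j}$ changes by a factor $1+o(1)$ when either $\alpha$ or
$\beta$ is replaced by a similar vector.
\end{lemma}

\begin{proof}
Here $L<p\le\gamma q$. Let $S_j$ be independent uniform $\beta_j$-subsets of $[p]$, and let $X$ be
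the sum of their indicator vectors. The quantity in question is $\Pr[X=\alpha]$. We express it by
an integral $I(F)$, and then move along a complex line.

{\em The integral.} For $0<b<p$ and a uniform $b$-subset $S$ put
$\Lambda_b(z)=\log\E\exp(\sum_{i\in S}z_i-\frac bp\sum_iz_i)$. By $(*)$ applied to $\prod(s+x_i)$,
the elementary symmetric polynomials $e_b(x)$ do not vanish when all $x_i$ have positive real
part. Taking $x_i=e^{z_i}$ shows that $\Lambda_b$ is holomorphic on $\|z\|<1$. There
$$\partial_i\Lambda_b=\frac1{1+\zeta}-\frac bp,\qquad\zeta=\frac{e_b(x_{-i})}{x_ie_{b-1}(x_{-i})},$$
where $x_{-i}$ omits $x_i$. The value $e_b(x)$ stays nonzero when $x_i$ is multiplied by a number
with argument in $[-\frac12,\frac12]$. So $-\zeta$ is not such a number, and
$|1+\zeta|\ge\sin\frac12$. Thus $|\partial_i\Lambda_b|\le4$ and $|\Lambda_b|\le4p$.

The function $\Lambda=\sum_j\Lambda_{\beta_j}$ has gradient zero at $0$. Its Hessian there is
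$V(\mathrm{Id}-\one\one^{\mathsf T}/p)$, where
$V=\frac p{p-1}\sum_j\frac{\beta_j}p(1-\frac{\beta_j}p)\in[\delta q/2,q]$. For complex $a$ with
$\|a\|<2\gamma q$ put
$$\Phi(z)=\Lambda(z)+\frac V{2p}\Big(\sum_iz_i\Big)^2-a\cdot z,\qquad F(w)=\Phi(\ii\rho w),\qquad\lambda=V\rho^2.$$
By Cauchy's estimate $\partial_i\Phi=Vz_i-a_i+O(q\|z\|^2)$ on $\|z\|\le1/2$. Choose the constant
$\rho\le1/16$ small, and then $\gamma$ small. Then $F$ satisfies the hypothesis of Lemma
\ref{saddle}, even with $|\partial_iH|\le\eps_0\lambda/2$. We claim that for $a=\alpha-\frac Tp\one$,
\begin{equation}\label{local}
\Pr[X=\alpha]=(1+o(1))\,(2\pi)^{1-p}\rho^p\sqrt{Vp/2\pi}\ I(F).
\end{equation}

{\em Proof of \eqref{local}.} The critical point $z^*=\ii\rho w^*$ is real, by uniqueness and
conjugation. Since $\sum_i\partial_i\Phi=V\sum_iz_i$, its coordinates sum to zero. Let $\Pr^*$ be
the law tilted by $e^{z^*\cdot X}$, and $\varphi(\theta)=\E^*e^{\ii\theta\cdot(X-\alpha)}$. Then
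$$\Pr[X=\alpha]=\frac{e^{\Phi(z^*)}}{(2\pi)^p}\,J_1,\qquad I(F)=\frac{e^{\Phi(z^*)}}{\rho^p}\,J_2,$$
where $J_1=\int_{[-\pi,\pi]^p}\varphi$ and
$J_2=\int_{[-\rho,\rho]^p}\varphi(\theta)e^{-V(\sum\theta_i)^2/2p}d\theta$. By Lemma \ref{saddle},
$|J_2|\ge(2\pi/V)^{p/2}e^{-p}$.

Below, $c$ and $C$ are positive constants independent of $\gamma$, and $\langle x\rangle$ is the
distance from $x$ to $2\pi\mathbb Z$. Fix $\lfloor\delta p/4\rfloor$ disjoint pairs in $[p]$. A
pair is {\em split} if $S_j$ contains exactly one of its elements. Outside the pairs there are
always at least $\delta p/2$ elements of $S_j$ and as many of its complement. Exchanging two
elements changes the $\Pr^*$-probability of a set by a factor at most $e^2$. Counting exchanges
shows that, given the intersection of $S_j$ with the other pairs, each pair is split with
probability at least $c$. Given which pairs are split and the rest of $S_j$, the choices inside
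the split pairs are independent, with odds in $[e^{-2},e^2]$. So the characteristic function of
$S_j$ has modulus at most $\prod(1-c\langle\theta_i-\theta_{i'}\rangle^2)$, the product being over
the pairs. Choosing the pairs at least as well as a random choice, we get
$$|\varphi(\theta)|\le\exp\Big(-\frac{cq}p\sum_{i,i'}\langle\theta_i-\theta_{i'}\rangle^2\Big)
\le\max_{i'}\ \exp\Big(-cq\sum_i\langle\theta_i-\theta_{i'}\rangle^2\Big).$$
Hence the points with some $\langle\theta_i-\theta_{i'}\rangle>\rho/2$ contribute at most
$R:=e^{-cq}(C/q)^{p/2}$ to $J_1$ and to $J_2$. Let $D$ be the set of real $\theta$ with
$\max\theta_i-\min\theta_i\le\rho/2$. On $D\setminus[-\rho,\rho]^p$ we have
$|\sum\theta_i|\ge p\rho/2$, so adding this set to the domain of $J_2$ also costs at most $R$.
The function $\varphi$ is invariant under adding multiples of $\one$. So if $J_0$ is its integral
over $D\cap\{\theta_p=0\}$, then
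$$J_1=2\pi J_0+O(R),\qquad J_2=\sqrt{2\pi/(Vp)}\,J_0+O(R).$$
For small $\gamma$ we have $qR=o(|J_2|)$, because $p\le\gamma q$. This proves \eqref{local}.

{\em Similar vectors.} Suppose $F_\tau$, for $|\tau|\le N^{10}$, satisfies the hypothesis of Lemma
\ref{saddle}, that $|F_\tau|=O(N^2)$, and that $I(F_\tau)$ is holomorphic in $\tau$. Then
$I(F_\tau)$ has no zeros and $|\log|I(F_\tau)||\le N^3$. The Borel--Carath\'eodory inequality gives
$I(F_1)/I(F_0)=1+o(1)$. It remains to exhibit such families.

Let $\alpha'$ be similar to $\alpha$ and $a'=\alpha'-\frac Tp\one$. Put
$U_0(\zeta)=\prod(\zeta-a_i)$ and $U_1(\zeta)=\prod(\zeta-a_i')$. On the circle $|\zeta|=2\gamma q$,
expanding the logarithms in powers of $1/\zeta$ and using \eqref{nu} gives
$|\log(U_1/U_0)|\le\eta+2p2^{-L}\le N^{-18}$. By Rouch\'e's theorem all zeros of the monic
polynomial $U_0+\tau(U_1-U_0)$ lie inside the circle. Let $F_\tau$ be $F$ with these zeros in place
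of $a$. Since $I(F)$ is holomorphic and symmetric in $a$, the function $I(F_\tau)$ is holomorphic
in $\tau$, as required.

Let $\beta'$ be similar to $\beta$, with corresponding $V',\Phi',F'$. A uniform $b$-subset contains
$s$ given elements with probability $(b)_s/(p)_s$. So for fixed $z$ the homogeneous Taylor term
of $\Lambda_b$ of degree $k$ is a polynomial in $b$ of degree at most $k$. For $\|z\|\le1/2$ and
$0<b<p$ its modulus is at most $4p2^{-k}$. By \eqref{nu} we get $|V'-V|\le\eta$ and
$|\Phi'-\Phi|\le5p\eta+8pq2^{-L}\le N^{-17}$ on $\|z\|\le1/2$. By Cauchy's estimate the family
$F_\tau=F+\tau(F'-F)$ is as required. In both cases \eqref{local} completes the proof.
\end{proof}

A function $\phi(\alpha_1,\dots,\alpha_p)$ is a {\em path function} if it is given by a layered
directed graph of size $N^{O(\log N)}$, whose edges carry integer labels and nonnegative rational
weights, as follows. The value $\phi(\alpha)$ is the sum, over the source-to-sink paths with label
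sequence $\alpha$, of the product of their edge weights.

\begin{lemma}\label{cover}
For $p,q\le N$ one can construct in time $N^{O(\log N)}$ a list of path functions $\phi$, for which
there exist functions $\psi_\phi\ge0$ with the following properties.
\begin{enumerate}
\item $\phi(\alpha)\psi_\phi(\beta)\le2M(\alpha,\beta)$ for all $\phi,\alpha,\beta$.
\item If $(\alpha,\beta)$ is tame, then $M(\alpha,\beta)\le\phi(\alpha)\psi_\phi(\beta)$ for some $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
First list $\phi=M(\cdot,\beta)$ for each nonincreasing $\beta$ with $\|\beta\|\le L$. This is a
path function, by the recursion of \cite{MH}. A vertex records, for each $s\le L$, the number $q_s$
of columns that still need $s$ ones. An edge uses $a_s$ of these columns for each $s\ge1$, and has
label $\sum a_s$ and weight $\prod\binom{q_s}{a_s}$.

Next, for each integer interval $\mathcal I\subseteq[0,q]$, compute a rational orthogonal basis
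$Q_s$ of the polynomials of degree at most $L$, viewed as vectors indexed by $\mathcal I$. Scale it
so that $\max|Q_s|=1$. A polynomial bounded by $1$ on $\mathcal I$ has coefficients at most
$\sqrt{N+1}$ in this basis. The {\em signature} of $\alpha$ consists of its interval $\mathcal I$,
its sum, and the integers $\sum_i\lfloor32^LQ_s(\alpha_i)\rfloor$. There are $N^{O(\log N)}$
possible signatures. Vectors with the same signature are similar, since
$(L+1)N\sqrt{N+1}\,32^{-L}\le\eta$. For each signature and each of the three functions
$\kappa(x)=1$, $1/x!$, $\binom qx$, list the function $\phi$ that equals $\prod_i\kappa(\alpha_i)$
on vectors with this signature and is zero elsewhere. It is a path function: record the partial
sums, and whether the ends of $\mathcal I$ have occurred.

Put $\psi_\phi(\beta)=2\min\{M(\alpha,\beta)/\phi(\alpha):\phi(\alpha)>0\}$, and $\psi_\phi=0$ if
$\phi=0$. Property 1 is immediate. Property 2 follows from the first group of functions if
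$\|\beta\|\le L$. If $\|\alpha\|\le L$ then every function on $\mathcal I$ is a polynomial of
degree at most $L$, so similar vectors are permutations of one another, and $\kappa=1$ works. The
remaining tame pairs are covered by Lemmas \ref{sparse} and \ref{dense}.
\end{proof}

\subsection{Random graphs with given degrees}

Fix a graphical sequence $d_1\ge\dots\ge d_n$. Let $A$ be the adjacency matrix of a uniformly
random graph with these degrees, and let $P=\E A$. We write $A(I,J)$ and $P(I,J)$ for sums of
entries over $I\times J$. A {\em block} is a product of two disjoint intervals of $[n]$.

\begin{lemma}\label{conc}
If $L/\log N$ is a large enough constant, then for each vertex $i$ and set $J$, with probability
at least $1-N^{-10}$,
\begin{equation}\label{typ}
|A(i,J)-P(i,J)|\le\tfrac\gamma4\max\{P(i,J),L/2\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u,v$ range over the vertices other than $i$. Let $Q(x,y)$ be the coefficient of
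$\prod_ux_u^{d_u}$ in
$$\prod_{u\in J}(1+xx_u)\prod_{u\notin J}(1+yx_u)\prod_{u<v}(1+x_ux_v).$$
This product is nonzero when all variables have positive real part. By the theorems of
Gauss--Lucas and Hurwitz, this property survives differentiation, setting a variable to zero, and
limits, unless the result is identically zero. So $Q$ has it, as do its lowest and highest
homogeneous parts.

The total degree of a monomial of $Q$ is the degree of $i$ in a graph whose other degrees are
$d_u$. So it has fixed parity, and $Q(tx,ty)=t^kR(t^2)$, where the coefficients of $R$ are the
homogeneous parts of $Q$, starting with the lowest. If $|\arg x|,|\arg y|<\pi/4$, then $R$ has no
zero with nonnegative real part. By $(*)$ the part of degree $d_i$ is nonzero at $(x,y)$. Taking
$x=z^{1/2}$ and $y=z^{-1/2}$ shows that $\E z^{A(i,J)}$ has no zero with positive real part. It
therefore factors into linear and quadratic polynomials with nonnegative coefficients. So $A(i,J)$
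is distributed as a sum of independent $\{0,1,2\}$-valued variables, and Chernoff's bound applies.
\end{proof}

Call the graph {\em typical} if \eqref{typ} holds for all $i$ and all intervals $J$, and the
corresponding bounds hold for its complement. This fails with probability at most $2N^{-7}$.

\begin{lemma}\label{switch}
Let $j<j'$ and $i\in I\subseteq[n]\setminus\{j,j'\}$. Then $P_{ij}\ge P_{ij'}$. If $P(I,j)\ge L/2$, then
$$\Pr[A_{ij}=0,\ A_{ij'}=1]\le\theta P_{ij}+2N^{-10},\qquad\text{where}\quad
\theta=\frac{2\max\{P(I,j'),L/2\}}{P(I,j)}.$$
\end{lemma}

\begin{proof}
Condition on all adjacencies except those between $I$ and $\{j,j'\}$. This determines $b=A(I,j)$
and $b'=A(I,j')$, the number $t$ of vertices of $I$ adjacent to both $j$ and $j'$, and the set of
those adjacent to exactly one. The neighbors of $j$ in this set form a uniform subset of size
$b-t$. So for $i$ in this set, the patterns $01$ and $10$ of $(A_{ij},A_{ij'})$ have probabilities
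proportional to $b'-t$ and $b-t$. If $b'\le b$, their ratio is at most $b'/b$.

For $I=[n]\setminus\{j,j'\}$ we always have $b'\le b$, which gives $P_{ij}\ge P_{ij'}$. This also
proves the second claim when $\theta\ge1$. If $\theta<1$, then $b'/b\le\theta$ with probability at
least $1-2N^{-10}$, by Lemma \ref{conc}.
\end{proof}

\begin{lemma}\label{split}
A block $I\times J$ on which $P\le2/3$ can be partitioned into $O(1)$ blocks, on each of which the
matrix of every typical graph is tame.
\end{lemma}

\begin{proof}
By Lemma \ref{switch}, $P$ is nonincreasing along the rows and columns of the block. Let $i,j$ be
its first row and column. Note that a block with $O(L)$ rows or $O(L)$ columns splits into $O(1)$
thin blocks. Put $\sigma=10^{-7}$.

{\em Case 1: $P\le\sigma$ on the block.} The columns with $P(I,j')<L/2$ form a thin block, so assume
there are none. If $P(i,J)<L/2$, the block is thin. Otherwise Lemma \ref{conc}, and Lemma
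\ref{switch} summed over $j'\in J\setminus\{j\}$, give
$$0.9\,(1-\sigma-N^{-10})P(i,J)\le\E[(1-A_{ij})A(i,J)]\le2\sigma\frac{P(I,J)}{P(I,j)}+2N^{-9}.$$
So $P(i,J)P(I,j)\le3\sigma P(I,J)$. In a typical graph the row sums of the block are at most
$1.1P(i,J)$, its column sums are at most $1.1P(I,j)$, and its total is at least $0.9P(I,J)$. Hence
it is sparse.

{\em Case 2: $P\ge2\delta$ on the block.} We may assume $|I|\le|J|$ and $|J|>L$. Cut $I$ into $O(1)$
intervals, each having at most $\gamma|J|$ rows, whose expected sums differ by at most
$\gamma|J|/2$. An interval with at most $L/\delta$ rows gives $O(1)$ thin blocks. Any other gives a
dense block, by \eqref{typ}.

{\em General case.} Let $I_1=\{i'\in I:P_{i'j}>\sigma\}$ and $J_1=\{j'\in J:P_{ij'}>\sigma\}$. The
part outside $I_1\times J_1$ consists of at most two blocks as in Case 1. Put $h=10L/\sigma^2$. If
$|I_1|\le h$ or $|J_1|\le h$ we are done. Otherwise let $I_2$ and $J_2$ be the last $h$ elements of
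$I_1$ and $J_1$. By Lemma \ref{conc},
$\E[(1-A_{ij})A(i,J_2)]\ge0.9(\frac13-N^{-10})\sigma h$. So some $j'\in J_2$ has
$\Pr[A_{ij}=0,A_{ij'}=1]\ge\sigma/4$. Apply Lemma \ref{switch} to $I^*=I_2\cup\{i\}$. It gives
$\theta\ge\sigma/5$. Since $P(I^*,j)\ge\sigma h$, we get $P(I^*,j')\ge L$, and so
$P(I_2,j')\ge L/2$. By monotonicity $P\ge L/(2h)\ge2\delta$ on
$(I_1\setminus I_2)\times(J_1\setminus J_2)$, and Case 2 applies there. The rest of $I_1\times J_1$
splits into $O(1)$ thin blocks.
\end{proof}

A {\em cut} is a pair $(k,l)$ with $0\le k\le l\le n$. The vertices in $(k,l]$ are {\em hidden}, and
the others are {\em exposed}. A {\em state} at the cut consists of a graph on the exposed vertices
and a number $d_i\in\{0,\dots,n-1\}$ for each of them. A graph on $[n]$ has one state at each cut,
given by its induced subgraph and its full degrees. The unique state at $(0,n)$ is the {\em root}.
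The two {\em cross matrices} of a graph at $(k,l)$ are
$$(1-A_{ij})_{i\le k,\ k<j\le l}\qquad\text{and}\qquad(A_{ij})_{i>l,\ k<j\le l}.$$

A state at $(k,l)$ is {\em heavy} if $k=0$, or if $l+L\le n$ and more than half of
$A_{k,l+1},\dots,A_{k,l+L}$ are ones. Each state $X$ other than the root has a {\em parent} $X^-$.
It is obtained by hiding $l+1$ if $X$ is heavy, and by hiding $k$ otherwise. The {\em final state}
$X_G$ of a graph $G$ is its state at $(k,k)$, for the largest $k$ for which that state is heavy.
The {\em path} of $G$ consists of $X_G$ and its ancestors. These notions do not involve $P$.

\begin{lemma}\label{path}
There is a constant $C_1$ such that, at every cut on the path of a typical graph, the two cross
matrices can be partitioned into at most $C_1$ tame blocks.
\end{lemma}

\begin{proof}
By \eqref{typ} and the monotonicity of $P$, the state of a typical graph at $(k,l)$ satisfies the
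following. If it is heavy, then $P_{ij}\ge1/3$ whenever $i\le k$ and $i<j\le l+1$. If it is not,
then $P_{ij}\le2/3$ whenever $k\le i<j$ and $j\ge l+L$. We deduce that every cut $(k,l)$ on the
path satisfies
$$P_{ij}\ge1/3\quad(i\le k,\ i<j\le l),\qquad P_{ij}\le2/3\quad(k<i<j,\ j>l+L).$$
At the final cut this holds because the state at $(k,k)$ is heavy and the one at $(k+1,k+1)$ is
not. On passing to a parent, one inequality is inherited and the other is supplied by the
preceding statement.

Apply Lemma \ref{split} to the second cross matrix without its first $L$ rows, which form a thin
block. For the first cross matrix, apply it to the complementary graph with the order of the
vertices reversed.
\end{proof}

\subsection{The algorithm}\label{alg}

We treat all cases at once. Divide $[n]$ into two parts, $[t]$ and $(t,n]$. Give a graph $G$ with
nonincreasing degrees $d$ the weight
\begin{equation}\label{weight}
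w(G)=h\Big(\sum_{i\le t}d_i,\sum_{i>t}d_i\Big)\,s(d)\prod_if_i(d_i),
\end{equation}
and give all other graphs weight zero. Here $h$ and the $f_i$ are nonnegative rational tables. The
factor $s(d)$ is either always $1$, or the number of distinct rearrangements of $d$ within the two
parts.

\begin{proposition}\label{general}
Counting graphs with weights \eqref{weight} has a quasipolynomial scheme.
\end{proposition}

\begin{proof}
Let $Z$ be the total weight. We first describe how the completions of a state depend on it, then
give the algorithm, and then analyze it.

{\em Completions.} Fix a cut. A {\em run} is a maximal interval of equal degrees within a part, so
the second choice of $s(d)$ is $t!(n-t)!$ divided by the factorials of the run lengths. For a state
$X$, let $w(X)$ be the product of the $f_i(d_i)$ over the exposed vertices. With the second choice
of $s$, divide it by the factorials of the run lengths in $[k]$ and in $(l,n]$. Put $w(X)=0$ if the
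degrees on one of these two intervals are not nonincreasing. The {\em boundary} of $X$ consists of
$d_k$ and $d_{l+1}$, the lengths of their runs in these intervals, and the sum of the exposed
degrees in each part. For every $G$ with state $X$ we can write $w(G)=w(X)w'$, where $w'\ge0$
depends only on the boundary and on the hidden degrees.

Let $\bar H(X)$ be the sum of $w'$ over all graphs with state $X$. Let $H(X)$ be the sum over the
typical graphs whose path contains $X$. Then $\sum_Xw(X)\bar H(X)=Z$.

The state determines the row sums of the cross matrices, which we call the {\em demands} of the
exposed vertices. Fix a partition of the cross matrices into blocks $B$. A {\em splitting}
$(\alpha^B)$ distributes each demand among the blocks that meet its row. Then
\begin{equation}\label{factor}
\bar H(X)=\sum_{(\alpha^B)}\ \sum_{(\beta^B)}W((\beta^B))\prod_BM(\alpha^B,\beta^B).
\end{equation}
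Here $W((\beta^B))$ is the sum of $w'$ over the graphs on the hidden vertices, given the column
sums $\beta^B$ of the blocks. It depends on $X$ only through its boundary.

A {\em profile} $\omega$ consists of a boundary, a partition into at most $C_1$ blocks, and a
function $\phi_B$ from Lemma \ref{cover} for each block. The number of profiles at a cut is at most
some $K=N^{O(\log N)}$. Put
$$a_\omega(X)=\sum_{(\alpha^B)}\prod_B\phi_B(\alpha^B),\qquad
b_\omega=\sum_{(\beta^B)}W((\beta^B))\prod_B\psi_{\phi_B}(\beta^B),$$
with $a_\omega(X)=0$ if $X$ has a different boundary. By \eqref{factor} and Lemmas \ref{cover}
and \ref{path},
\begin{equation}\label{sandwich}
a_\omega(X)\,b_\omega\le2^{C_1}\bar H(X),\qquad H(X)\le\sum_\omega a_\omega(X)\,b_\omega.
\end{equation}
The algorithm will use the $a_\omega$ only.

{\em The algorithm.} We compute random multiplicities $\mu(X)\ge0$, starting with $\mu=1$ at the
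root. Process the other cuts, at most $N^2$ of them, in order of the number of exposed vertices.
At the current cut put
$$S_\omega=\sum_X\mu(X^-)w(X)a_\omega(X),\qquad\pi_\omega(X)=\mu(X^-)w(X)a_\omega(X)/S_\omega.$$
Let $\pi$ be the average of the distributions $\pi_\omega$ with $S_\omega>0$. If there are none,
set $\mu=0$ at this cut. Otherwise make $R=N^{16}(2^{C_1+1}K)^2$ independent draws from $\pi$. Each
draw of $X$ adds to $\mu(X)$, which is initially zero, the number $\mu(X^-)/(R\pi(X))$. This number
is first rounded at random to one of the two neighboring powers of two, preserving its mean.

At the end return $\hat Z=\sum_G\mu(X_G)w(G)$. If $\hat Z>0$, also return a graph $G$, chosen with
probability $\mu(X_G)w(G)/\hat Z$.

{\em Running time.} At most $2R$ parents of states at the current cut have nonzero multiplicity.
Fix one of them and a profile $\omega$, and let $u$ be the newly exposed vertex. Enumerate $d_u$,
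the number of exposed neighbors of $u$, and the at most $L$ new adjacencies that enter the test
for heaviness. Keep the choices that lead to the given parent. There are $N^{O(1)}$ choices, and
each fixes $w(X)$, the boundary, and the demand of $u$.

Now pass through the exposed vertices $i$ in order. For each, choose $A_{iu}$ if it is still free,
which fixes the demand of $i$. Then choose one edge in the graph of $\phi_B$ for each block $B$
meeting row $i$, so that the labels sum to the demand. We need only remember a vertex in each of
at most $C_1$ graphs, and the number of neighbors of $u$ so far. This is a layered graph of size
$N^{O(\log N)}$. Dynamic programming on these graphs computes $S_\omega$ and samples from
$\pi_\omega$. In the same way it evaluates $a_\omega(X)$, and hence $\pi(X)$.

The range of the exponents of the powers of two grows by a polynomial amount per cut. So all
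numbers have length at most $N^{O(\log N)}$ times a polynomial in the input length, and the random
choices can be made with fair bits up to negligible error. The time is as claimed.

{\em Correctness.} If $Z=0$ then $\hat Z=0$, so let $Z>0$. Given the past, $\mu(X)$ has mean
$\mu(X^-)$ if $\pi(X)>0$, and is zero otherwise. Hence $\E\mu(X)\le1$. At the current cut put
$U=\sum_X\mu(X^-)w(X)\bar H(X)$. Then $\E U\le Z$. So with probability at least $1-N^{-2}$ we have
$U\le N^4Z$ at every cut. By \eqref{sandwich}, $b_\omega S_\omega\le2^{C_1}U$ and
\begin{equation}\label{sens}
\mu(X^-)w(X)H(X)\le\sum_{\omega:\,S_\omega>0}b_\omega S_\omega\pi_\omega(X)\le2^{C_1}KU\pi(X).
\end{equation}

Let $Y$ be the sum, over typical $G$, of $w(G)$ times the multiplicity of the last state on the
path of $G$ whose cut has been processed. Initially $Y$ is the weight of the typical graphs, which
lies between $(1-2N^{-7})Z$ and $Z$. Processing a cut changes $Y$ by
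$$\sum_X(\mu(X)-\mu(X^-))\,w(X)H(X).$$
By \eqref{sens} the states with $\pi(X)=0$ contribute nothing, so $Y$ is a martingale. Also by
\eqref{sens}, each draw contributes at most $2^{C_1+1}KU/R$. So the change has conditional variance
at most $N^{-16}U^2$.

Stop the martingale just before the first cut with $U>N^4Z$. The stopped martingale has variance
at most $N^{-6}Z^2$, so it moves by more than $N^{-2}Z$ with probability at most $N^{-2}$. At the
end, $\hat Z-Y$ is the contribution of the atypical graphs. It is nonnegative and has mean at most
$2N^{-7}Z$. Altogether $|\hat Z-Z|\le3N^{-2}Z$ with probability at least $1-3N^{-2}$.

The probability that this event holds and a given $G$ is returned is at most
$w(G)/((1-3N^{-2})Z)$, since $\E\mu(X_G)\le1$. So the sample is within total variation distance
$O(N^{-2})\le\eps$ of $w/Z$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{uniform}, \ref{monotone} and \ref{graphs}]
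For monotone graphs take $t=n$ and $s=1$ in Proposition \ref{general}. For the uniform problem take
the second choice of $s$, and relabel the sampled graph at random.

For $m\times n$ matrices use $n+m$ vertices, the first part being the $n$ columns and the second
the $m$ rows. Let $h(x,y)$ be the indicator of $x-y=n(n-1)$. This equation holds exactly when the
first part is a clique and the second is independent. Such graphs correspond bijectively to
matrices, and have degrees $c_j+n-1$ and $r_i$. Always $c_n+n-1\ge r_1$, so the degrees are
nonincreasing exactly when the matrix is monotone. Use the correspondingly shifted $g_j$ and the
$f_i$ as vertex weights. The first choice of $s$ gives Theorem \ref{monotone}. The second choice,
followed by random permutations of the rows and of the columns, gives Theorem \ref{uniform}. In
each case the number of ones or edges can be prescribed through $h$.
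\end{proof}

\section{Proof of the lower bound}

The randomized exponential time hypothesis states that, for some $c>0$, no bounded-error
randomized algorithm decides 3-SAT with $s$ variables in time $O(2^{cs})$. By the sparsification
lemma \cite{IPZ} and the usual splitting of variables, it extends, with a smaller $c$, to formulas
with $s$ literal occurrences, at most three in each clause and at most three of each variable.

We use two known results. The first is Vinogradov's three primes theorem with restricted summands,
which is the unconditional one-equation case of \cite[Theorem 1.8]{GT}. The second is due to
Barvinok \cite{Bar1}.

\begin{proposition}\label{primes}
For large $k$, every odd integer in $[62k,64k]$ has $\Omega(k^2/\log^3k)$ representations
$p_1+p_2+p_3$ with primes $p_h\in(10hk,10hk+2k]$.
\end{proposition}

\begin{proposition}\label{mode}
Let the entries of a random $m\times n$ $(0,1)$-matrix be independent, with means
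$u_iv_j/(1+u_iv_j)$ for some $u_i,v_j>0$. If all expected line sums are integers, then with
probability at least $(mn)^{-O(m+n)}$ all line sums equal their expectations.
\end{proposition}

The next lemma packs a formula of size about $k^2$ into $O(k)$ moment equations in numbers of
$O(k)$ bits.

\begin{lemma}\label{lists}
Given a formula as above, a randomized algorithm running in time $2^{O(k)}$, where
$k=\Theta(\sqrt s)$, produces with probability $1-o(1)$ a number $B=2^{O(k)}$ and lists of integers
$S_1,\dots,S_Q\subseteq[-B,B]$, with $Q=74k$, that have the following property. The formula is
satisfiable if and only if there are $\xi_t\in S_t$ with
\begin{equation}\label{moments}
\sum_{t=1}^Q\xi_t\,q(t)=0\qquad\text{for all polynomials $q$ of degree less than $d:=10k$.}
\end{equation}
\end{lemma}

\begin{proof}
{\em Routing.} Let $k=\lceil C\sqrt s\,\rceil$ for a large constant $C$. Independently place each
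variable at a random even integer in $(10k,11k]$, and each clause at a random odd integer in
$(73k,74k]$. For each occurrence of a variable at $t$ in a clause at $t'$, choose a random
representation of $t'-t$ from Proposition \ref{primes}. Route the occurrence along the three
{\em arcs}
$$t\ \to\ t+p_1\ \to\ t+p_1+p_2\ \to\ t'.$$
The four points lie in the disjoint layers $(10k,11k]$, $(20k,23k]$, $(40k,45k]$ and $(73k,74k]$.

A given route is chosen with probability $O(\log^3k/k^4)$, and a given arc lies on
$O(k^2/\log^2k)$ routes. So the expected number of occurrences using an arc is $O(\log k/C^2)$. The
occurrences are the edges of a bipartite graph of maximum degree three, so they split into three
matchings. Within a matching the routes are independent. For large $C$, Chernoff's bound shows
that a matching uses a given arc more than $\frac13\log_2k$ times with probability at most $k^{-3}$.
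So with probability $1-o(1)$ no arc is used more than $\log_2k$ times. Assume this, and discard the
unused arcs.

{\em The lists.} For $d<t\le Q$, a {\em local assignment} gives each arc at $t$ one bit for each
occurrence that uses it, subject to the following conditions. In the first layer, occurrences of
the same variable get the same bit. In the middle layers, each occurrence gets the same bit on its
incoming and outgoing arcs. In the last layer, the bits, read as values of the variables, satisfy
all clauses placed at $t$. The formula is satisfiable exactly when local assignments can be chosen
to agree on every arc.

Let $\Pi=2^{O(k)}$ be the product of the primes in $(10k,32k]$. Read the bits on an arc as an
integer $b$ with $0\le b<k$. For each prime $p\mid\Pi$, at most one arc of length $p$ meets $t$.
Encode a local assignment by the integer $\xi_t\in[0,\Pi)$ whose residue modulo $p$ is $b$ if this
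arc leaves $t$, is $-b$ if it enters $t$, and is $0$ if there is no such arc. Let $S_t$ be the set
of these codes. For $t\le d$ let $S_t$ consist of the multiples of $\Pi$ in $[-B,B]$, where
$B=Q4^Q\Pi$. All lists can be written down in time $2^{O(k)}$.

{\em Equivalence.} Let $\ell_1,\dots,\ell_d$ be the Lagrange polynomials for the points
$1,\dots,d$. For $d<t\le Q$ the value $\ell_j(t)=\pm\binom{t-1}{j-1}\binom{t-j-1}{d-j}$ is an
integer of modulus at most $4^Q$. Condition \eqref{moments} says that
$\xi_j=-\sum_{t>d}\xi_t\ell_j(t)$ for $j\le d$. So given $\xi_t\in S_t$ for $t>d$, it can be met
exactly when these sums vanish modulo every $p\mid\Pi$. As $p>d$, the $\ell_j$ reduce to a basis of
the polynomials of degree less than $d$ over $\mathbb F_p$. The condition modulo $p$ is therefore
$$\sum_{t\to t+p}(\xi_t+\xi_{t+p})\,q(t)\equiv0\pmod p\qquad\text{for all such polynomials $q$,}$$
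the sum being over the arcs of length $p$. Their tails lie in one layer, so there are fewer than
$d$ of them and they are distinct modulo $p$. By interpolation the condition says that
$\xi_t+\xi_{t+p}\equiv0$ for each arc, which means that its two ends agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We turn the lists of Lemma \ref{lists} into weights. Put
$$\Lambda=\operatorname{lcm}(1,\dots,Q+d+1),\qquad W_t=\binom{t+d+1}{d+1},\qquad
\Gamma=2^{C'k},\qquad D=4\Gamma\Lambda W_QB,$$
where $C'$ is a large integer depending on $\eps$. Take $m=(Q+1)D$ and $n=dD$. Since
$\Lambda=2^{O(k)}$, we have $N=m+n=\Gamma2^{O(k)}$, with an implied constant independent of $C'$.

{\em The line sums.} For $0\le a\le Q$ and $j\in[d]$ let
$$p_{aj}=\frac j{a+j+1},\qquad\rho_a=D\sum_{j=1}^dp_{aj},\qquad\kappa_j=D\sum_{a=0}^Qp_{aj}.$$
The $\rho_a$ are strictly decreasing integers, and the $\kappa_j$ are increasing integers. There
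are $D$ columns of each type $j$, in decreasing order of type, and their only allowed sum is
$\kappa_j$. A row has type $a$ if its sum is $\rho_a$. For $t\in[Q]$, the rows $i$ with
$-D/2<i-tD\le D/2$ form {\em zone} $t$, and may have type $t-1$ or $t$. The rows before zone $1$
must have type $0$, and those after zone $Q$ must have type $Q$. All other sums get weight zero.

In a monotone matrix of nonzero weight, the rows of type $t-1$ in zone $t$ are those with
$i-tD\le y_t$, for some integer $y_t\in[-D/2,D/2]$. The vector $y=(y_1,\dots,y_Q)$ determines all
row sums. Given $y$, consider the random matrix with independent entries of mean $p_{aj}$, where
$a$ and $j$ are the types of the row and column. Let $\Pr(y)$ be the probability that it has the
required line sums. Its expected row sums are as required. The expected sum of a column of type
$j$ is
\begin{equation}\label{dev}
\kappa_j+\sum_{t=1}^Qy_t(p_{t-1,j}-p_{tj})=\kappa_j+j\sum_{t=1}^Q\frac{y_t}{(t+j)(t+j+1)}.
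\end{equation}

{\em The weights.} Give a row of type $a$ the weight $(a+1)^{-\rho_a}\prod_j(1-p_{aj})^D$, and a
column of type $j$ the weight $j^{\kappa_j}$. Since $p_{aj}/(1-p_{aj})=j/(a+1)$, the product of
these weights is the probability of the matrix in the model just described. Let $\chi_t(x)=1$ if
$x\in\Gamma\Lambda W_tS_t$, and $\chi_t(x)=2^{-N^2}$ otherwise. For row $i$ in zone $t$, multiply
the weight of type $t-1$ by $\chi_t(i-tD)/\chi_t(i-1-tD)$. These factors telescope, and
$\chi_t(-D/2)=2^{-N^2}$. After dividing the weight of the first row by $2^{QN^2}$ we have
$$Z=\sum_y\Pr(y)\prod_{t=1}^Q\chi_t(y_t).$$
All weights have $N^{O(1)}$ bits.

{\em The gap.} Suppose $y_t=\Gamma\Lambda W_t\xi_t$ with $\xi_t\in S_t$ for all $t$. As functions of
$t$, the $d$ quotients $W_t/((t+j)(t+j+1))$ are polynomials of degree $d-1$. They are linearly
independent, because the functions $1/(t+j)-1/(t+j+1)$ are. So \eqref{dev} equals $\kappa_j$ for
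all $j$ exactly when \eqref{moments} holds. If the formula is satisfiable, Proposition \ref{mode}
therefore gives $Z\ge N^{-O(N)}$.

If it is not, then for every such $y$ and some $j$, the number \eqref{dev} differs from $\kappa_j$
by a nonzero multiple of $\Gamma$. The sum of the $mD$ entries in the columns of type $j$ must then
deviate from its mean by at least $D\Gamma$. By Hoeffding's inequality, for large $C'$,
$$\Pr(y)\le\exp(-2\Gamma^2/(Q+1))\le2^{-N^{2-\eps/2}}.$$
Every other $y$ contributes at most $2^{-N^2}$. Hence $Z\le N^Q2^{-N^{2-\eps/2}}$, where
$Q=O(\log N)$.

For large $s$, an approximation within a factor $2^{N^{2-\eps}}$ distinguishes the two cases. The
reduction takes time $2^{O(\sqrt s)}$, and $N^{c\log N}=2^{O(cs)}$, with implied constants depending
only on $\eps$. For small $c$ this contradicts the hypothesis.

For graphs use the split graph encoding of \S\ref{alg}, and replace $h$ by a penalty as in
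\cite{Onn}. Multiply the weight of degree $x$ by $\Theta^{x-n+1}$ at a column vertex, and by
$\Theta^{-x}$ at a row vertex. The graphs that encode matrices keep their weight. Every other graph
acquires a factor at most $\Theta^{-2}$. For a suitable $\Theta$ with $N^{O(1)}$ bits these graphs
contribute less than $2^{-N^2}$ in total, so the gap persists.
\end{proof}

\end{document}
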